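# Baire-typical mixtures of log-concave densities are identifiable in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of log-concave densities are used for clustering, although the model as a whole is not identifiable. We ask how many individual mixtures determine their own components. Fix the number of components $K\ge2$ and the dimension $d$. For $d\ge 2$, the identifiable mixtures form a dense $G_\delta$ set in the $L^1$ topology on weighted components, so they are typical in the sense of Baire category. For $d=1$ they are not even dense. A typical mixture is identifiable from its restriction to every open convex set if and only if $K\le d$. In that range we also give an explicit criterion: piecewise log-affine components in general position, whose creases cross transversally at a common point, are identifiable among all log-concave components. At such a mixture, the error of the fitted components is at most a constant times the $L^1$ error of the fitted density.

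*Keywords:* Baire category, Identifiability, Log-concave maximum likelihood estimator (LCMLE), Mixture model.

## 1. Introduction

A mixture of $K$ log-concave densities has the form

$$f(x)=\sum_{k=1}^K f_k(x)=\sum_{k=1}^K\exp\{\phi_k(x)\},\qquad x\in\mathbb R^d,\tag{1.1}$$

where each $\phi_k$ is concave. We absorb the mixing proportion $\lambda_k=\int f_k$ into $f_k$. Chang & Walther (2007) and Cule *et al.* (2010) used this model for clustering, and Hu *et al.* (2016) studied the existence and consistency of a constrained LCMLE of $f$.

Clustering depends on the summands $f_k$, and different summands may have the same sum. Samworth (2018, Section 10.2) describes this as the main issue with the model. Hu *et al.* (2016) observe that consistency passes to the components when the true mixture is identifiable, and they point to symmetry as a way of ensuring this. Their observation, however, only needs identifiability of one mixture. It is therefore natural to ask how large the set of identifiable mixtures is when nothing is added to (1.1).

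Existing identifiability results for nonparametric mixtures rely on further structure. Bordes *et al.* (2006) and Hunter *et al.* (2007) treated translates of one symmetric density, and Balabdaoui & Doss (2018) combined that assumption with log-concavity. Hall & Zhou (2003) and Allman *et al.* (2009) assumed independent coordinates within each component. The latter paper also studies generic identifiability in finite-dimensional latent structure models. Aragam *et al.* (2020) used separation conditions, and Kannan *et al.* (2008) approximately recovered log-concave components with distant means. Most recently, Boedihardjo & Xie (2026) posed the recovery problem for two unrestricted log-concave components. They showed that when the first two moments differ sufficiently and the weights are not extreme, the mixture is not log-concave and a quadratic classifier nearly separates the components. These conclusions do not give uniqueness of the decomposition.

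We prove that for $d\ge2$ and every $K$, a Baire-typical mixture has only one decomposition (1.1), and that this is false for $d=1$. For $K\le d$ we give a checkable sufficient condition for piecewise log-affine components, together with a Lipschitz bound. The competing components are arbitrary log-concave functions throughout, and no symmetry, independence or separation is assumed. We know of no earlier result of this kind.

Our use of piecewise affine functions was suggested by Johansen (1974) and Bronshtein (1978). They proved that extremal convex functions are dense in dimension at least two, in contrast with dimension one. Their problem is to split a convex function into convex summands. Ours concerns sums of exponentials of concave functions and needs different arguments.

Section 2 gives the definitions and Section 3 the main theorems. Section 4 applies them to estimation, Section 5 contains examples, and Section 6 concludes. All proofs are in the appendices.

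## 2. Decompositions and identifiability

Fix $K\ge2$. Let $\mathcal C$ be the set of tuples $\mathbf f=(f_1,\dots,f_K)$ of integrable log-concave functions on $\mathbb R^d$, where the zero function is allowed. We identify functions that agree almost everywhere and use upper semicontinuous versions. We always write

$$f=\sum_kf_k,\qquad f_k=e^{\phi_k},\qquad g=\sum_kg_k,\qquad g_k=e^{\theta_k}.$$

The parameter space is $\mathcal M=\{\mathbf f\in\mathcal C:\int f=1\}$. Put

$$\|\mathbf g-\mathbf f\|=\sum_k\|g_k-f_k\|_1,\qquad \Delta(\mathbf g,\mathbf f)=\min_\pi\sum_k\|g_{\pi(k)}-f_k\|_1,$$

where $\pi$ ranges over permutations. By Lemma 2, $\mathcal M$ is complete in the first metric. A property is *typical* if it holds on a dense $G_\delta$ subset of $\mathcal M$.

**Definition.** A tuple $\mathbf f\in\mathcal C$ is *identifiable* if every $\mathbf g\in\mathcal C$ with $g=f$ almost everywhere satisfies $\Delta(\mathbf g,\mathbf f)=0$. It is *identifiable on* an open convex set $U$ if $\mathbf f1_U$ is identifiable.

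Since zero components are allowed, an identifiable element of $\mathcal M$ also has no representation with fewer than $K$ components.

We call $\mathbf f\in\mathcal C$ *polyhedral* if each $\phi_k$ is a minimum of finitely many affine functions. The *cells* of $\phi_k$ are the maximal open convex sets on which it is affine, and its gradients on them are its *slopes*. A *crease* is a $(d-1)$-dimensional intersection of the closures of two cells. A *vertex* is an extreme point of the closure of a cell. A *chamber* is a nonempty intersection of $K$ cells, one from each component.

## 3. Theoretical properties

We begin with the size of the set of identifiable mixtures.

**Theorem 1.** *Let $K\ge2$.*

*(a) If $d\ge2$, the identifiable tuples form a dense $G_\delta$ subset of $\mathcal M$.*

*(b) If $d=1$, some nonempty open subset of $\mathcal M$ contains no identifiable tuple.*

Typical components are positive and continuous on all of $\mathbb R^d$ (Appendix D). Part (a) therefore does not depend on recognizing components by their supports.

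Next we give an explicit criterion. For a polyhedral $\mathbf f$ and an open convex set $U\subseteq\mathbb R^d$, consider the following conditions.

(A1) For each $k$, any two distinct slopes of $\phi_k$, together with any one slope of each other component, are $K+1$ affinely independent points.

(A2) No hyperplane contains creases of two different components.

(A3) Near some $x_0\in U$, each $\phi_k$ is the minimum of two affine functions that agree at $x_0$, and the $K$ resulting differences of slopes are linearly independent.

When $K\le d$, conditions (A1) and (A2) hold for Lebesgue-almost every choice of the affine functions. For $K=2$, condition (A3) asks that a crease of one component cross a crease of the other.

**Theorem 2.** *Let $2\le K\le d$, and let $\mathbf f$ be polyhedral and satisfy (A1)–(A3). Then $\mathbf f$ is identifiable on $U$. Moreover, there is $C=C(\mathbf f,U)<\infty$ such that*

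$$\Delta(\mathbf g1_U,\mathbf f1_U)\le C\int_U|g-f|\qquad\text{for all }\mathbf g\in\mathcal C.\tag{3.1}$$

The set $U$ may be all of $\mathbb R^d$ or a very small ball. For identification from small sets, the restriction $K\le d$ is sharp.

**Theorem 3.** *Let $K\ge2$.*

*(a) If $K\le d$, a typical $\mathbf f\in\mathcal M$ is identifiable on every nonempty open convex set.*

*(b) If $K>d$, every $\mathbf f\in\mathcal M$ fails to be identifiable on some ball.*

## 4. Estimation of the components

Let $X_1,X_2,\dots$ be independent with density $f_0$, where $\mathbf f_0\in\mathcal M$. The likelihood is unbounded on $\mathcal M$, so a constraint is needed.

Hu *et al.* (2016) bound from below the absolute ratio of the smallest to the largest log-height of the component densities. For $K\ge3$ this does not bound the likelihood. To see this, take equally weighted normal components: one of height $e^M$ centred at $X_1$, one of height $e^{-M}$, and the others fixed. The absolute ratio equals one for large $M$, while the likelihood tends to infinity. We therefore use an upper bound on the heights.

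**Corollary 1.** *Let $\mathbf f_n\in\mathcal M$ be estimators.*

*(a) Suppose that $\mathbf f_0$ is identifiable, that all $f_{nk}$ are bounded by a constant $B$, and that the likelihood of $f_n$ is at least that of $f_0$. Then $\Delta(\mathbf f_n,\mathbf f_0)\to0$ almost surely.*

*(b) If $\mathbf f_0$ satisfies the assumptions of Theorem 2 with $U=\mathbb R^d$, then $\Delta(\mathbf f_n,\mathbf f_0)\le C\|f_n-f_0\|_1$, whatever the estimator.*

*After relabelling, $\Delta(\mathbf f_n,\mathbf f_0)$ bounds both $\sum_k|\lambda_{nk}-\lambda_{0k}|$ and the excess misclassification probability of the rule $\arg\max_kf_{nk}(x)$ over the Bayes rule.*

Part (a) covers any LCMLE computed under the constraint $f_k\le B$, provided $\mathbf f_0$ meets that constraint. Thus for $d\ge2$ and typical $\mathbf f_0$, this estimator attains the Bayes error asymptotically without seeing any labels.

## 5. Examples

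*Laplace components.* Let $2\le K\le d$ and

$$f_k(x)=c_k\exp(-|A_kx-b_k|_1),$$

where $c_k>0$, $A_k$ is invertible, and $|\cdot|_1$ is the $\ell^1$ norm. The slopes are $A_k^{T}\sigma$ with $\sigma\in\{-1,1\}^d$, and the creases lie in the hyperplanes $(A_kx-b_k)_i=0$.

Outside a proper algebraic set of parameters, (A1) and (A2) hold. Outside another such set, the $K$ hyperplanes with $i=1$ have independent normals, and their intersection is contained in none of the remaining hyperplanes. This gives (A3) with $U=\mathbb R^d$. Hence Lebesgue-almost every such mixture is identifiable among all $K$-component log-concave mixtures and satisfies (3.1), however much its components overlap.

*Normal components.* Suppose that $\phi_1$ and $\phi_2$ are $C^2$ with negative definite Hessians on a common ball. If $\zeta$ is smooth and compactly supported in that ball, then $f_1+t\zeta$ and $f_2-t\zeta$ are log-concave for small $|t|$. Normal mixtures are therefore never identifiable in $\mathcal M$.

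Convolving the components with a narrow normal density and multiplying by $e^{-\epsilon|x|^2}$ shows that nonidentifiable tuples are dense. In particular, the set in Theorem 1(a) has empty interior.

## 6. Conclusion

For $K\ge2$ there are three regimes. If $K\le d$, the components of a typical mixture are determined on any open convex set by the density on that set. If $2\le d<K$, they are typically determined by the whole density, but local identification fails. If $d=1$, identifiability fails on an open set of mixtures.

Typicality is a topological notion, and the normal example shows that it need not extend to a given smooth family. For $K>d$ our construction uses the tails, and we obtain no analogue of (3.1). For $K\le d$ the constant in (3.1) is not explicit. Bounding it in terms of the slopes and cells would give finite-sample guarantees for clustering.

## Appendix A: Lemmas

Lemma 1 combines Lemma 1 and Proposition 2 of Cule & Samworth (2010) with Theorems 10.8 and 24.5 of Rockafellar (1970).

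**Lemma 1.** *Every log-concave density is bounded by $e^{b-c|x|}$ for some $b\in\mathbb R$ and $c>0$. If log-concave densities $p_n$ converge weakly to a density $p$, then $p$ is log-concave and $p_n\to p$ in $L^1$. Also, $\log p_n\to\log p$ locally uniformly on the interior of the support of $p$. The supergradients converge locally uniformly on any open set where $\log p$ is $C^1$.*

**Lemma 2.** *If $\mathbf g_n\in\mathcal C$ and the sums $g_n$ converge in $L^1$, then a subsequence of $\mathbf g_n$ converges in $\mathcal C$. Consequently:*

*(a) $\mathcal C$ and $\mathcal M$ are complete;*

*(b) for each open convex $U$, the tuples identifiable on $U$ form a $G_\delta$ set;*

*(c) if $\mathbf f$ is identifiable and $\|g_n-f\|_1\to0$, then $\Delta(\mathbf g_n,\mathbf f)\to0$.*

**Proof.** Since $0\le g_{nk}\le g_n$, each sequence $(g_{nk})_n$ is tight and uniformly integrable. Along a subsequence, either its mass tends to zero, or its mass has a positive limit and its normalization converges weakly to a density. Lemma 1 gives the first assertion, and (a) and (c) follow.

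The first assertion also shows that

$$\{\mathbf f:\ g=f\text{ and }\Delta(\mathbf g,\mathbf f)\ge1/m\text{ for some }\mathbf g\in\mathcal C\}$$

is closed for each $m$. Since $\mathbf f\mapsto\mathbf f1_U$ is continuous, (b) follows. ∎

Multiplying all components by one positive constant preserves identifiability. We may therefore ignore normalization in the approximation arguments.

**Lemma 3.** *Polyhedral tuples are dense in $\mathcal C$.*

**Proof.** We may assume that no component is zero. Then $\phi_k\le b-c|x|_1$ for some $c>0$, and $\phi_k$ is the infimum of countably many affine functions. The minimum of $b-c|x|_1$ and the first $m$ of these decreases to $\phi_k$. Apply dominated convergence. ∎

We will repeatedly use the following consequence of $g=f$:

$$\text{if }g_k\le f_k\text{ on a set for every }k,\text{ then }\mathbf g=\mathbf f\text{ almost everywhere on that set.}\tag{A.1}$$

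**Lemma 4.** *Let $d\ge2$ and let $\mathbf f$ be polyhedral. Assume that near each vertex of one $\phi_k$, all the other $\phi_l$ are affine. Suppose that $g=f$ almost everywhere, and that $\mathbf g=\mathbf f$ almost everywhere outside*

$$\Gamma=\Big\{x:\sum_ix_i\ge\tfrac12|x|_1-C\Big\}\tag{A.2}$$

*for some constant $C$. Then $\mathbf g=\mathbf f$.*

**Proof.** If $\theta_k=\phi_k$ on a nonempty open subset of a cell of $\phi_k$, concavity gives $\theta_k\le\phi_k$ on the whole cell. By (A.1), $\mathbf g=\mathbf f$ on a chamber as soon as this happens for each of its $K$ cells.

Call a chamber *bad* if $\mathbf g\ne\mathbf f$ on it. Every bad chamber lies in $\Gamma$. Suppose the union $Z$ of their closures is nonempty. It is a finite union of polyhedra. Choose a linear functional $L$ close to $\sum_i x_i$ that takes distinct values at their finitely many extreme points. Since $L$ is coercive on $\Gamma$, it has a unique minimizer $z$ on $Z$.

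We have $\mathbf g=\mathbf f$ on the open set $V=\mathbb R^d\setminus Z$, and

$$V\supseteq\{x\ne z:L(x)\le L(z)\}.$$

Let $Q=P_1\cap\dots\cap P_K$ be a bad chamber with $z\in\overline Q$.

Suppose that $z$ is not a vertex of any component. Then each $\overline{P_k}$ contains two points $z\pm e$ with $e\ne0$. At least one of them lies in $V$. Thus every $P_k$ meets $V$, and $Q$ is not bad.

Otherwise $z$ is a vertex of, say, $\phi_1$, so that $z\in P_l$ for all $l\ge2$. Because $d\ge2$, there is a small $e\ne0$ with $L(e)=0$. For $x$ near $z$ and $l\ge2$, both points $x\pm e$ lie in $V\cap P_l$. Concavity gives

$$\theta_l(x)\ge\tfrac12\{\phi_l(x+e)+\phi_l(x-e)\}=\phi_l(x).$$

The reverse inequality holds because $P_l$ meets $V$. Hence $g_l=f_l$ near $z$ for $l\ge2$, and $g_1=f_1$ there by subtraction. Again $Q$ is not bad. So $Z$ is empty. ∎

## Appendix B: Proof of Theorem 1

### Part (a)

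By Lemmas 2 and 3, it suffices to approximate a polyhedral tuple $(e^{\beta_1},\dots,e^{\beta_K})$ by identifiable tuples.

*Construction.* Choose $C_0,\Lambda>0$ with $|\beta_k(x)|\le C_0+\Lambda|x|_1$ for all $k$, and set $A=8d\Lambda$. For $B>0$ define

$$r_k=(1+2^{-k},1-2^{-k},1,\dots,1),\qquad \omega_k(x)=B+A\min_i\frac{x_i}{r_{ki}},\qquad \phi_k=\min(\beta_k,\omega_k).$$

As $B\to\infty$, $e^{\phi_k}\to e^{\beta_k}$ in $L^1$. If $\beta_k(x)<\omega_k(x)$, the negative part of each coordinate satisfies $x_i^-\le2(B+C_0+\Lambda|x|_1)/A$. Hence

$$\sum_ix_i=|x|_1-2\sum_ix_i^-\ge\tfrac12|x|_1-4d(B+C_0)/A.$$

Now translate each pair $(\phi_k,\omega_k)$ by its own small vector, keeping the notation. For almost every choice of these vectors, the finitely many vertices of each component lie inside cells of the others. The vertex assumption of Lemma 4 then holds. We also have $\phi_k\le\omega_k$ everywhere, with equality outside a set $\Gamma$ of the form (A.2).

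*Behaviour along rays.* We have $\omega_k(x-tr_k)=\omega_k(x)-At$, and $x-tr_k\notin\Gamma$ for large $t$. If $r$ has coordinate sum $d$ and $r\ne r_m$, then $\max_ir_i/r_{mi}>1$, so $\omega_m(x-tr)+At\to-\infty$. No $r_m$ is the midpoint of two distinct points $r_k,r_l$. Thus, for every $x$ and all $k\ne l$, as $t\to\infty$,

$$e^{At}f(x-tr_k)\to e^{\omega_k(x)},\qquad e^{At}f\Big(x-t\,\frac{r_k+r_l}{2}\Big)\to0.\tag{B.1}$$

*Uniqueness.* Let $g=f$ almost everywhere. Then $g_j\le f\le g$ everywhere. Indeed, $f$ is continuous, $g$ is upper semicontinuous, and the boundary values of $g_j$ are limits along segments from the interior of its support.

For $g_j\ne0$, let

$$R_j=\{r:\ g_j(x)\le e^{At}g_j(x-tr)\text{ for all }x\text{ and all }t\ge0\}.$$

This is the set of $r$ for which $(-r,-A)$ is a recession direction of the closed convex hypograph of $\theta_j$. So $R_j$ is convex. It contains $r$ whenever $\limsup_{t\to\infty}e^{At}g_j(-tr)>0$, because the hypograph then contains a ray in that direction (Rockafellar, 1970, Theorem 8.3).

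By the first limit in (B.1), each $r_k$ belongs to some $R_j$. If one $R_j$ contained two of these points, it would contain their midpoint, and the second limit would force $g_j=0$. There are only $K$ components, so after relabelling $r_k\in R_k$ for every $k$. It follows that

$$g_k(x)\le\lim_{t\to\infty}e^{At}f(x-tr_k)=e^{\omega_k(x)}.$$

Hence $g_k\le f_k$ outside $\Gamma$ for all $k$. By (A.1) and Lemma 4, $\mathbf g=\mathbf f$. ∎

### Part (b)

Take a base tuple with $f_1^0(x)=e^{-x^2}$ and $f_2^0(x)=2e^{-x^2/2}$, the other components being arbitrary. By Lemma 1, in a sufficiently small neighbourhood of this tuple, $\phi_1,\phi_2$ and their supergradients are as close as we wish to their base values, uniformly on $[-2,2]$. For every $\mathbf f$ in such a neighbourhood we find a second decomposition of $F=f_1+f_2$.

*Construction.* For $p\in[1,3/2]$, let $\ell$ and $m$ be the supporting lines of $\phi_1$ with slopes $p$ and $-p$. They depend continuously on $p$ and are close to $\pm px+p^2/4$. They touch $\phi_1$ at points $a$ and $b$ close to $-p/2$ and $p/2$.

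At the base tuple, $F-e^\ell-e^m$ is even and strictly decreasing in $|x|$. Its maximum $3-2e^{p^2/4}$ is positive at $p=1$ and negative at $p=3/2$. By the intermediate value theorem, each nearby $\mathbf f$ admits a $p$ such that

$$\max_{[-1,1]}(F-e^\ell-e^m)=0,\tag{B.2}$$

and the maximum is attained at a point $c$ close to zero. Define

$$(g_1,g_2)=\begin{cases}(f_1,\ f_2),&x\le a,\\ (e^\ell,\ F-e^\ell),&a\le x\le c,\\ (F-e^m,\ e^m),&c\le x\le b,\\ (f_2,\ f_1),&x\ge b.\end{cases}$$

These functions sum to $F$ and are continuous on $[-1,1]$. They are also positive there. Indeed, at the base tuple $e^\ell\le e^{9/16}<2<F$ on $[-3/4,0]$, and the same holds for $e^m$ on $[0,3/4]$.

*Log-concavity between the junctions.* On $(a,c)$ we have $\phi_1'\le p$. We also have $2\phi_2'-\phi_1'\le p$, since the left side vanishes at the base tuple. Thus $|\phi_1'-\phi_2'|\le p-\phi_2'$.

Consider the linear operator $Dh=h''-2\phi_2'h'+(\phi_2')^2h$, with second derivatives understood as measures. It satisfies $De^\theta=e^\theta\{\theta''+(\theta'-\phi_2')^2\}$. Since $f_1\le e^\ell$,

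$$Dg_2=Df_1+Df_2-De^\ell\le f_1(\phi_1'-\phi_2')^2-e^\ell(p-\phi_2')^2\le0.$$

Therefore $(\log g_2)''\le0$ on $(a,c)$. By the reflected argument, $\log g_1$ is concave on $(c,b)$.

*The junctions.* At $a$, the inequalities $\phi_1'(a-)\ge p\ge\phi_1'(a+)$ show that neither $g_1'$ nor $g_2'$ jumps upward. The point $b$ is symmetric. At $c$, (B.2) gives

$$F'(c-)\ge(e^\ell+e^m)'(c)\ge F'(c+),$$

with the same conclusion. So $g_1$ and $g_2$ are log-concave on $\mathbb R$.

Finally, $g_1(-1)=f_1(-1)\ne f_2(-1)$ and $g_1(1)=f_2(1)\ne f_1(1)$. Hence $(g_1,g_2,f_3,\dots,f_K)$ is not a permutation of $\mathbf f$. ∎

## Appendix C: Proof of Theorem 2

We restrict all functions, cells and chambers to $U$. Two chambers $Q,Q'$ are *adjacent* if $\overline Q\cap\overline{Q'}\cap U$ has dimension $d-1$, and this set is their *wall*. Since $U$ is convex, any two chambers are joined by a chain of adjacent chambers.

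Write $a_1,\dots,a_K$ for the slopes on $Q$, and use primes for quantities on $Q'$. The slopes on a chamber are affinely independent by (A1) and (A3). By (A2), exactly one slope, say $a_k$, changes across a wall. Comparing coefficients with the help of (A1) gives

$$\sum_l\tau_l'a_l'-\sum_l\tau_la_l=t(a_k'-a_k),\quad\sum_l\tau_l'=\sum_l\tau_l\quad\Longrightarrow\quad\tau'=\tau,\quad t=\tau_k.\tag{C.1}$$

Fix a chamber $Q_0$ with $x_0\in\overline{Q_0}$. By (A3), for every $k$ it has a wall through $x_0$ across which $a_k$ changes.

Steps 1–3 prove identifiability, so in these steps $g=f$ almost everywhere on $U$. Put $w_k=f_k/f$ and $v_j=g_j/f$.

*Step 1: a rank constraint.* Let $x$ lie in a chamber and on the boundary of no support of a $g_j$. For each $j$ with $g_j(x)>0$, let $p_j$ be a supergradient of $\theta_j$ at $x$. For small $h$,

$$\sum_kw_k(x)e^{a_k\cdot h}=\frac{f(x+h)}{f(x)}\le\sum_jv_j(x)e^{p_j\cdot h},$$

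with equality at $h=0$. Expanding to second order, the distributions $\sum_jv_j\delta_{p_j}$ and $\sum_kw_k\delta_{a_k}$ have the same mean, and the covariance matrix of the first dominates that of the second.

The second covariance matrix has rank $K-1$, and the first distribution has at most $K$ atoms. So all $K$ numbers $v_j(x)$ are positive, and the two matrices have the same range. We obtain

$$\sum_jv_jp_j=\sum_kw_ka_k,\qquad\sum_jv_j|p_j|^2\ge\sum_kw_k|a_k|^2,\qquad p_j=\sum_k\tau_{jk}a_k\ \text{ with }\sum_k\tau_{jk}=1.\tag{C.2}$$

Each $g_j$ is thus positive almost everywhere on $U$. By log-concavity it is positive and continuous on $U$, and (C.2) holds at every point of every chamber.

*Step 2: crossing a wall.* Let $x\in\overline Q\cap U$. The directional derivatives satisfy

$$\sum_jv_j\theta_j'(x;h)=\sum_kw_k\phi_k'(x;h).$$

The right side is linear on the open cone of directions $h$ pointing into $Q$. Each term on the left is concave in $h$, so each is linear on this cone, say $\theta_j'(x;h)=p_j\cdot h$. By concavity, $p_j$ is a supergradient at $x$.

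Fix $h$ in the cone, and let $p$ be a limit of supergradients of $\theta_j$ at $x+sh$ as $s\downarrow0$. Then $p$ is a supergradient at $x$, so $(p-p_j)\cdot h'\ge0$ for every $h'$ in the cone. Monotonicity gives $(p-p_j)\cdot h\le0$. As the cone is open, $p=p_j$. Thus (C.2) holds at $x$ for these vectors $p_j$.

Suppose that $x$ lies in a wall across which $a_k$ changes. The vectors $p_j$ and $p_j'$ give the same directional derivatives along the wall, so $p_j'-p_j=t_j(a_k'-a_k)$. For $h$ pointing into $Q$, we have $(a_k'-a_k)\cdot h>0$ and $(p_j'-p_j)\cdot h\ge0$. Hence $t_j\ge0$, and (C.1) yields

$$\tau'=\tau,\qquad\tau_{jk}\ge0\quad\text{for all }j.\tag{C.3}$$

*Step 3: identifiability.* Apply (C.3) at $x_0$ to the $K$ walls of $Q_0$. It shows that $\tau$ is a stochastic matrix. By (C.2) and affine independence, $\sum_jv_j\tau_{jk}=w_k$. Jensen's inequality gives

$$\sum_jv_j|p_j|^2\le\sum_{j,k}v_j\tau_{jk}|a_k|^2=\sum_kw_k|a_k|^2.$$

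By (C.2) this is an equality, so each row of $\tau$ has a single nonzero entry. All $w_k$ are positive, so $\tau$ is a permutation matrix. Relabel the $g_j$ so that $\tau=I$.

Now $g_k(x_0)=f_k(x_0)$, and $a_k$ is a supergradient of $\theta_k$ at $x_0$. Therefore $g_k\le f_k$ on $Q_0$, and (A.1) gives $\mathbf g=\mathbf f$ there.

Suppose that $\mathbf g=\mathbf f$ on $Q$ and that $Q'$ is adjacent to $Q$. At a point of their wall we have $\mathbf g=\mathbf f$ and, by (C.3), $\tau'=I$. The preceding argument then applies to $Q'$. Hence $\mathbf g=\mathbf f$ on $U$.

*Step 4: the linearized problem.* We claim that if each $\gamma_k$ is finite and concave on every cell of $\phi_k$, and $\sum_kf_k\gamma_k=0$ on every chamber, then all $\gamma_k$ vanish.

Put $q_k=\nabla\gamma_k$. Differentiating on a chamber $Q$ in the sense of distributions gives

$$\sum_kf_k(q_k+\gamma_ka_k)=0,\qquad-\sum_kf_k\nabla^2\gamma_k=H:=\sum_kf_k\big(a_kq_k^T+q_ka_k^T+\gamma_ka_ka_k^T\big).\tag{C.4}$$

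By concavity, $0\preceq-f_k\nabla^2\gamma_k\preceq H$ for each $k$. So $y=(\gamma_k,q_k)_{k\le K}$ is locally Lipschitz and satisfies $|\nabla y|\le C|y|$ on each bounded subset of $Q$. By Gronwall's inequality along segments, $y$ is Lipschitz on bounded subsets of $Q$. It therefore extends continuously to $\overline Q$, and $H\succeq0$ there.

Let $h$ be orthogonal to all $a_k-a_l$. The first identity in (C.4) and $\sum_kf_k\gamma_k=0$ give

$$\sum_kf_k\,(q_k\cdot h)=0,\qquad Hh=\sum_kf_k\,(q_k\cdot h)\,a_k.$$

Thus $h^THh=0$, and hence $Hh=0$. Affine independence forces $q_k\cdot h=0$ for all $k$. We may therefore write, on $\overline Q$,

$$q_j=\sum_k\tau_{jk}a_k,\qquad\sum_k\tau_{jk}=0.$$

Consider a wall across which $a_k$ changes. Each $\gamma_j$ with $j\ne k$ is concave, and so continuous, across the relative interior of the wall. The equation $\sum_jf_j\gamma_j=0$ makes $\gamma_k$ continuous there too. Hence $q_j'-q_j=t_j(a_k'-a_k)$ for all $j$, with $t_j\ge0$ for $j\ne k$. By (C.1) and continuity, on the whole wall,

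$$\gamma'=\gamma,\qquad\tau'=\tau,\qquad\tau_{jk}\ge0\quad(j\ne k).\tag{C.5}$$

Now take boundary values from $Q_0$ at $x_0$. All off-diagonal entries of $\tau$ are nonnegative by (C.5). The first identity in (C.4) and affine independence give $f_k\gamma_k=-\sum_jf_j\tau_{jk}$. Since the rows of $\tau$ sum to zero,

$$0\le\operatorname{tr}H=\sum_{j,k}f_j\tau_{jk}\big(2a_j\cdot a_k-|a_k|^2\big)=-\sum_{j,k}f_j\tau_{jk}|a_j-a_k|^2.$$

So $\tau=0$, and all $\gamma_k$ and $q_k$ vanish at $x_0$. Concavity gives $\gamma_k\le0$ on $Q_0$, and $\sum_kf_k\gamma_k=0$ gives equality. By (C.5), the same argument passes to adjacent chambers. This proves the claim.

*Step 5: the Lipschitz bound.* We use a normalization and compactness argument of the kind familiar from parametric mixtures (Chen, 1995). Suppose that (3.1) fails. Then there are $\mathbf g_n$ with $\Delta(\mathbf g_n,\mathbf f)>n\epsilon_n$, where $\epsilon_n=\|g_n-f\|_1$. Since $\Delta(\mathbf g_n,\mathbf f)\le2\|f\|_1+\epsilon_n$, we have $\epsilon_n\to0$. By Step 3 and Lemma 2, we can relabel so that $\mathbf g_n\to\mathbf f$. By Lemma 1, $\theta_{nk}\to\phi_k$ locally uniformly on $U$.

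Fix a closed ball inside each cell of each $\phi_k$. Let $\eta_n\to0$ be the maximum, over $k$ and over the balls belonging to $\phi_k$, of $|\theta_{nk}-\phi_k|$. Supporting hyperplanes at the centres of these balls show that

$$\theta_{nk}(x)\le\phi_k(x)+C\eta_n(1+|x|)\qquad(x\in U).$$

The exponential tails of $f_k$ then give $\int(g_{nk}-f_k)_+\le C\eta_n$ for large $n$. Consequently,

$$\|\mathbf g_n-\mathbf f\|=2\sum_k\int(g_{nk}-f_k)_+-\int(g_n-f)\le C\eta_n+\epsilon_n.\tag{C.6}$$

In particular, $\eta_n>0$ and $\epsilon_n/\eta_n\to0$.

The functions $(\theta_{nk}-\phi_k)/\eta_n$ are concave on each cell of $\phi_k$, and (C.6) bounds them in $L^1_{\rm loc}(U)$. A subsequence therefore converges locally uniformly on each cell to finite concave functions $\gamma_k$. By the definition of $\eta_n$, these are not all zero. Since $(g_n-f)/\eta_n\to0$ in $L^1$, they satisfy $\sum_kf_k\gamma_k=0$ on every chamber. This contradicts Step 4. ∎

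## Appendix D: Proof of Theorem 3

### Part (a)

Fix a ball $U$ and a polyhedral tuple. Choose $x_0\in U$ in a chamber, and let $\ell_k$ be the affine function equal to $\phi_k$ near $x_0$. With $e_k$ the $k$th coordinate vector, replace $\phi_k$ by

$$\min\{\phi_k,\ \ell_k+\epsilon\,e_k\cdot(x-x_0)\}.$$

For small $\epsilon>0$, this is a small change in $\mathcal C$, and it produces (A3). Condition (A3) persists under small changes of all affine coefficients, with $x_0$ moved slightly. Conditions (A1) and (A2) hold outside a proper algebraic set of coefficients. By Theorem 2 and Lemmas 2 and 3, identifiability on $U$ is typical.

The condition that $\int_Uf_k>0$ for all $k$ is open and dense. Now intersect over all balls with rational centres and radii. A typical $\mathbf f$ is identifiable on every rational ball, and its components have full support, so they are positive and continuous. No two components agree on a ball, since a pair $(f_k,f_k)$ could be replaced by $(f_k/2,3f_k/2)$.

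Suppose that $g=f$ on an open convex set. On each rational ball inside it, a unique permutation matches $\mathbf g$ with $\mathbf f$. These permutations agree on overlapping balls, so by connectedness they all coincide. ∎

### Part (b)

Choose $x_0$ with $f(x_0)>0$ that lies on the boundary of no component's support. On a small ball about $x_0$, the nonzero components have bounded supergradients $p_k$ of $\phi_k$. With $w_k=f_k(x)/f(x)$,

$$\log f(x+h)-\log f(x)\le\log\sum_kw_ke^{p_k\cdot h}\le\sum_kw_kp_k\cdot h+C|h|^2.$$

Thus $\log f-C|x|^2$ is concave on that ball.

Since $K\ge d+1$, we can choose $u_1,\dots,u_K$ that affinely span $\mathbb R^d$. Let $U$ be the ball of radius $1/s$ about $x_0$. For $\alpha\in[1,2]^K$, put

$$g_j(x)=f(x)1_U(x)\,\frac{\alpha_je^{su_j\cdot(x-x_0)}}{\sum_i\alpha_ie^{su_i\cdot(x-x_0)}}.$$

On $U$, the logarithm of the denominator has Hessian at least $cs^2I$, where $c>0$ does not depend on $s$ or $\alpha$. For large $s$, every $g_j$ is therefore log-concave. Varying $\alpha$ gives infinitely many decompositions of $f1_U$. ∎

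## Appendix E: Proof of Corollary 1

Convex sets form a Glivenko–Cantelli class for any absolutely continuous distribution (Ranga Rao, 1962). By integration over level sets, so do the log-concave functions bounded by $B$. A continuous function of finitely many Glivenko–Cantelli classes is again Glivenko–Cantelli if it has an integrable envelope (van der Vaart & Wellner, 2000, Theorem 3). This applies to the functions $\log\{(g+f_0)/(2f_0)\}$ with all $g_k\le B$, because $\int f_0|\log f_0|<\infty$ by Lemma 1.

Writing $Q_n$ for the empirical distribution, we obtain almost surely

$$0\le\frac12\int\log\frac{f_n}{f_0}\,dQ_n\le\int\log\frac{f_n+f_0}{2f_0}\,dQ_n=-\int f_0\log\frac{2f_0}{f_n+f_0}+o(1).$$

Pinsker's inequality gives $\|f_n-f_0\|_1\to0$, and Lemma 2(c) proves (a). Part (b) is (3.1).

For the last assertion, $|\lambda_{nk}-\lambda_{0k}|\le\|f_{nk}-f_{0k}\|_1$. At a point where the fitted rule chooses $j$ and the Bayes rule chooses $k\ne j$,

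$$f_{0k}-f_{0j}\le|f_{0k}-f_{nk}|+|f_{nj}-f_{0j}|.$$

Integrating this inequality completes the proof. ∎

## References

Allman, E. S., Matias, C., & Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, **37**, 3099–3132.

Aragam, B., Dan, C., Xing, E. P., & Ravikumar, P. 2020. Identifiability of nonparametric mixture models and Bayes optimal clustering. *The Annals of Statistics*, **48**, 2277–2302.

Balabdaoui, F., & Doss, C. R. 2018. Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli*, **24**, 1053–1071.

Boedihardjo, M. T., & Xie, Y. 2026. Mixture and separation of log-concave measures. *arXiv:2607.17368*.

Bordes, L., Mottelet, S., & Vandekerkhove, P. 2006. Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, **34**, 1204–1232.

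Bronshtein, E. M. 1978. Extremal convex functions. *Siberian Mathematical Journal*, **19**, 6–12.

Chang, G. T., & Walther, G. 2007. Clustering with mixtures of log-concave distributions. *Computational Statistics & Data Analysis*, **51**, 6242–6251.

Chen, J. 1995. Optimal rate of convergence for finite mixture models. *The Annals of Statistics*, **23**, 221–233.

Cule, M., & Samworth, R. 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, **4**, 254–270.

Cule, M., Samworth, R., & Stewart, M. 2010. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society, Series B*, **72**, 545–607.

Hall, P., & Zhou, X.-H. 2003. Nonparametric estimation of component distributions in a multivariate mixture. *The Annals of Statistics*, **31**, 201–224.

Hu, H., Wu, Y., & Yao, W. 2016. Maximum likelihood estimation of the mixture of log-concave densities. *Computational Statistics & Data Analysis*, **101**, 137–147.

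Hunter, D. R., Wang, S., & Hettmansperger, T. P. 2007. Inference for mixtures of symmetric distributions. *The Annals of Statistics*, **35**, 224–251.

Johansen, S. 1974. The extremal convex functions. *Mathematica Scandinavica*, **34**, 61–68.

Kannan, R., Salmasian, H., & Vempala, S. 2008. The spectral method for general mixture models. *SIAM Journal on Computing*, **38**, 1141–1156.

Ranga Rao, R. 1962. Relations between weak and uniform convergence of measures with applications. *The Annals of Mathematical Statistics*, **33**, 659–680.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Samworth, R. J. 2018. Recent progress in log-concave density estimation. *Statistical Science*, **33**, 493–509.

van der Vaart, A., & Wellner, J. A. 2000. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, 115–133. Birkhäuser.
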